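# On a Short Proof of Robustness in Meta-Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) can reuse evaluations from earlier tasks, even though these may be misleading. Dai et al. [2022] showed that their algorithm RM-GP-UCB remains no-regret however dissimilar the earlier tasks are. Their proof has nine lemmas, introduces hypothetical observations of the target function, and twice imports a self-normalized confidence bound. This paper gives a short, self-contained proof with one lemma, which is Bessel's inequality. The earlier observations are treated directly as inaccurate observations of the target. We obtain the regret bound for the same algorithm and parameters, with a smaller meta-task constant and a smaller failure probability. Two constants in the published statement contain the noise variance in place of the regularization parameter; we correct them and show that a correction is necessary. We also give a short proof of the companion bound for Thompson sampling.

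## 1 Introduction

*Bayesian optimization* (BO) maximizes an unknown function by fitting a *Gaussian process* (GP) to the evaluations made so far. Its standard rules, *GP-upper confidence bound* (GP-UCB) and *GP-Thompson sampling* (GP-TS), have sublinear regret for sufficiently smooth kernels [Srinivas et al., 2010, Chowdhury and Gopalan, 2017]. In *meta-BO*, the optimizer also holds data from earlier tasks. Dai et al. [2022] proposed two algorithms, RM-GP-UCB and RM-GP-TS, that give these tasks weight $\nu_t$ in iteration $t$. Their main theorem bounds the resulting extra regret of RM-GP-UCB by a multiple of $\sum_t\nu_t$, for any earlier tasks.

Their proof rests on a second, hypothetical experiment in which the target is observed at all the earlier inputs. They build an acquisition function from this experiment and apply a confidence bound to it. They then compare it with the real acquisition function through a matrix norm estimate and tail bounds for both sets of noise. It is natural to ask whether the second experiment is needed.

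This paper shows that it is not. The error of a GP posterior mean obeys a deterministic bound that holds for *arbitrary* outputs, including outputs produced by a different function. **Firstly**, we derive the main theorem from this one bound (Sec. 4.1). The same calculation also supplies the target confidence bound and the information gain identity, which the original proof imports. **Secondly**, we give a short proof for RM-GP-TS, in a form that is independent of task similarity (Sec. 4.2). **Lastly**, we show by example why the printed constants need correcting (Appendix C).

## 2 Background and Problem Formulation

**Bayesian Optimization.** Let $k$ be a positive semidefinite kernel on $\mathcal D$ with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The *target function* $f\in\mathcal H$ has $\|f\|_k\le B$, so $|f|\le B$. In iteration $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of $x_t$ and the past. All maximizers below are assumed to exist. With $x^*$ a maximizer of $f$, the *cumulative regret* is $R_T\triangleq\sum_{t=1}^T[f(x^*)-f(x_t)]$.

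For a regularization parameter $\lambda>0$, the GP posterior mean and variance are

$$
\begin{aligned}
\mu_t(x)&\triangleq\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf y_t,\\
\sigma_t^2(x)&\triangleq k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf k_t(x)\in[0,1],
\end{aligned}\tag{1}
$$

where $\mathbf K_t=[k(x_s,x_{s'})]_{s,s'\le t}$, $\mathbf k_t(x)=[k(x_s,x)]_{s\le t}$ and $\mathbf y_t=[y_s]_{s\le t}$. The *maximum information gain* is

$$
\gamma_t\triangleq\sup_{x_1,\dots,x_t\in\mathcal D}\tfrac12\log\det(I+\lambda^{-1}\mathbf K_t),\qquad\gamma_0\triangleq0 .
$$

It is non-decreasing in $t$. The normalization by $\lambda$ is that of Chowdhury and Gopalan [2017], from whom Dai et al. take their parameters.

**Meta-Bayesian Optimization.** There are $M$ *meta-functions* $f_i$ with $\|f_i\|_k\le B$. Meta-task $i$ supplies $N_i\ge1$ observations $y_{i,j}=f_i(x_{i,j})+\epsilon_{i,j}$, with noise vector $\boldsymbol\epsilon_i\sim\mathcal N(0,\sigma^2I_{N_i})$. Let $N\triangleq\max_iN_i$. Write $\bar\mu_i$ and $\bar\sigma_i$ for the posterior mean and standard deviation (1) computed from the data of meta-task $i$. Its *function gap* is

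$$
d_i\triangleq\max_{j\le N_i}|f(x_{i,j})-f_i(x_{i,j})|\le2B .
$$

## 3 Robust Meta-Bayesian Optimization

Both algorithms of Dai et al. [2022] use a sequence $\nu_t\in[0,1]$ and *meta-weights* $\omega_i\ge0$ that sum to one. RM-GP-UCB queries a maximizer $x_t$ of

$$
\zeta_t(x)\triangleq\nu_t\sum_{i=1}^M\omega_i\big[\bar\mu_i(x)+\tau\bar\sigma_i(x)\big]+(1-\nu_t)\big[\mu_{t-1}(x)+\beta_t\sigma_{t-1}(x)\big].\tag{2}
$$

RM-GP-TS tosses a coin. With probability $1-\nu_t$, it maximizes a sample $f^t$ from the target posterior, scaled so that $f^t(x)\sim\mathcal N(\mu_{t-1}(x),\beta_t^2\sigma_{t-1}^2(x))$. Otherwise it maximizes an $\omega$-weighted sum of samples from the meta-task posteriors.

## 4 Theoretical Analysis

### 4.1 RM-GP-UCB

The main theorem is as follows (proof in Appendix A).

**Theorem 1 (RM-GP-UCB).** *Let $\delta\in(0,1)$ and $\lambda\ge1$; this includes the original choice $\lambda=1+2/T$. Run RM-GP-UCB with*

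$$
\beta_t=B+\sigma\sqrt{2(\gamma_{t-1}+1+\log(4/\delta))},\qquad
\tau=B+\sigma\sqrt{2(\gamma_N+1+\log(4M/\delta))}.
$$

*Then, with probability at least $1-\delta/2$,*

$$
R_T\le2(\alpha+\tau)\sum_{t=1}^T\nu_t+\beta_T\sqrt{C_1T\gamma_T},\tag{3}
$$

*where*

$$
C_1\triangleq\frac8{\log(1+\lambda^{-1})},\qquad
\alpha\triangleq\sum_{i=1}^M\omega_i\alpha_i,\qquad
\alpha_i\triangleq\frac{N_i}{\lambda}(\sigma+d_i).
$$

For $\lambda=1+2/T$ we have $C_1<28$, and (3) is $\widetilde{\mathcal O}\big((1+\sum_id_i)\sum_t\nu_t+\gamma_T\sqrt T\big)$. For the squared exponential kernel on a bounded domain, $\gamma_T$ is polylogarithmic in $T$ [Srinivas et al., 2010]. The algorithm is then no-regret whenever $\nu_t\to0$.

**Relation to the Published Statement.** Theorem 1 of Dai et al. [2022] asserts (3) for non-increasing $\nu_t$, with probability $1-3\delta/4$ and with the constants

$$
\alpha^{\rm pub}=\sum_{i=1}^M\omega_i\,\sigma^{-2}N_i\Big(2\sigma\sqrt{2\log(8N_i/\delta)}+d_i\Big),\qquad
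C_1^{\rm pub}=\frac8{\log(1+\sigma^{-2})}.
$$

(The logarithm in $C_1^{\rm pub}$ appears in their Lemma 10 but is missing from their theorem.)

The two occurrences of $\sigma^{-2}$ stand for $\lambda^{-1}$. They arise because the original proof computes the posterior with $\mathbf K+\sigma^2I$, whereas the algorithm uses $\mathbf K+\lambda I$. With $\lambda^{-1}$ restored, $C_1^{\rm pub}$ equals $C_1$ and $\alpha^{\rm pub}$ exceeds $\alpha$. Theorem 1 therefore implies the corrected statement at every noise level. In the case $\lambda=\sigma^2$, which the original calculation treats, it implies the bound with $\alpha^{\rm pub}$ and $C_1^{\rm pub}$ unchanged. More generally, $\alpha^{\rm pub}$ can be kept when $\sigma^2\le\lambda$, and $C_1^{\rm pub}$ when $\sigma^2\ge\lambda$. Neither can be kept for all $\sigma$ (Appendix C).

When $\sigma^2<\lambda$, one might also normalize $\gamma_t$ by $\sigma^2$. This only enlarges $\gamma_t$, so Theorem 1 and its proof apply as written. We make no claim about the smaller constant $C_1^{\rm pub}$ under this mixed convention. The original proof does not establish it either, since its Lemma 9 requires $\lambda=\sigma^2$.

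**Why the Proof Is Short.** A meta-task enters (3) only through a constant multiple of $\nu_t$. Its error must be bounded, but it need not shrink. We can therefore treat the function gap and the noise as a single residual vector and use only its length. Cancellation in the noise matters only for the target task, where one likelihood ratio captures it.

### 4.2 RM-GP-TS

The bound for RM-GP-TS needs no information about the meta-tasks (proof in Appendix B).

**Theorem 2 (RM-GP-TS).** *Let $\mathcal D$ be finite, take the parameters of Theorem 1, and put $c\triangleq\beta_T\big(1+\sqrt{2\log(40|\mathcal D|T)}\big)$. With probability at least $1-3\delta/4$,*

$$
R_T\le2B\sum_{t=1}^T\nu_t+B+11c\sqrt{C_1T\gamma_T}+17c\sqrt{T\log(2/\delta)} .
$$

The right side is $2B\sum_t\nu_t+\widetilde{\mathcal O}(\gamma_T\sqrt T)$. Since $\gamma_t\ge\gamma_1>0$ for a nonzero kernel, this implies Theorem 2 of Dai et al. [2022], whose bound contains the terms $\sum_t\nu_t\sqrt{\gamma_t}$ and $\gamma_T\sqrt T$.

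### 4.3 Practical Implications

The events used to prove Theorem 1 do not involve the weights. Both $\nu_t$ and the meta-weights may thus be updated from the data by any rule, and the first term of (3) becomes $2\sum_t\nu_t(\tau+\sum_i\omega_{i,t}\alpha_i)$. Moreover, the proof uses only $\tau\ge B+\sigma\sqrt{2\log(4M/\delta)}$, so $\gamma_N$ need not be computed.

## 5 Related Works

The closest work is Dai et al. [2022], to whom the algorithms and the form of (3) are due. We know of no other proof of their theorem. Later analyses of transfer in BO [Nguyen et al., 2025, Lin et al., 2026] concern different algorithms. Viewing earlier observations as noisier observations of the target is the modelling idea behind Env-GP, studied by Shilton et al. [2017]; here it is used only in the analysis. Bogunovic and Krause [2021, Lemma 2] bound the effect of biased outputs on a posterior mean by comparing two posteriors.

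The individual tools we use are known, and our contribution is the shorter route through them. Lemma 1 is the interpolation bound of Golomb and Weinberger [1959] in a space that includes the noise. Versions of it appear in Lahr et al. [2025, Lemma 1] and Flynn and Reeb [2025], and its sequential form reflects an identity of Zhdanov and Kalnishkan [2013].

The target confidence bound is due to Abbasi-Yadkori [2012] and Chowdhury and Gopalan [2017]. Obtaining such bounds from likelihood ratios follows Robbins [1970] and Neiswanger and Ramdas [2021]. Our Step 1 is essentially the Gaussian case of the argument of Flynn and Reeb [2025]. The summation of posterior variances is that of Srinivas et al. [2010]. Appendix B condenses the argument of Agrawal and Goyal [2013], which Chowdhury and Gopalan [2017] adapted to kernels.

## 6 Conclusion

The robustness of RM-GP-UCB follows from one application of Bessel's inequality to each task, always with the target as the reference function. The remaining ingredients are one likelihood ratio and one chi-square tail bound. No hypothetical observations or auxiliary acquisition function are needed.

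## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *Proc. ICML*, 2013.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. In *Proc. NeurIPS*, 2021.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *Proc. ICML*, 2017.
- Z. Dai, Y. Chen, H. Yu, B. K. H. Low, and P. Jaillet. On provably robust meta-Bayesian optimization. In *Proc. UAI*, pages 475–485, 2022. arXiv:2206.06872.
- H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. In *Proc. AISTATS*, 2025.
- M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*. University of Wisconsin Press, 1959.
- A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235, 2025.
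- H. Lin, B. Zhao, M. Kolar, and C. Liu. Provable accelerated Bayesian optimization with knowledge transfer. In *Proc. AISTATS*, 2026.
- W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. In *Proc. ALT*, 2021.
- K. Nguyen, V. Huynh, B. Tran, T. Pham, T. Huynh, and T. Nguyen. Clustering-based meta Bayesian optimization with theoretical guarantee. arXiv:2503.06093, 2025.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.
- A. Shilton, S. Gupta, S. Rana, and S. Venkatesh. Regret bounds for transfer learning in Bayesian optimisation. In *Proc. AISTATS*, 2017.
- N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
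- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013. arXiv:1112.1390.

## A Proof of Theorem 1

The only probabilistic result we quote is the maximal inequality of Ville [1939]: a nonnegative martingale with $L_0=1$ satisfies $\mathbb P(\sup_tL_t>a)\le1/a$ for all $a>0$. We also need one deterministic lemma, in which the outputs need not come from $f$.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathcal D$ and $y_1,\dots,y_n\in\mathbb R$ be arbitrary, and put*

$$
e_s\triangleq y_s-f(x_s),\qquad z_s\triangleq y_s-\mu_{s-1}(x_s),\qquad v_s\triangleq\lambda+\sigma_{s-1}^2(x_s).
$$

*Then $\sum_{s=1}^n\log(v_s/\lambda)\le2\gamma_n$, and for all $x\in\mathcal D$,*

$$
\big(f(x)-\mu_n(x)\big)^2\le\sigma_n^2(x)\Big[B^2+\sum_{s=1}^n\Big(\frac{e_s^2}\lambda-\frac{z_s^2}{v_s}\Big)\Big].\tag{4}
$$

### A.1 Proof of Lemma 1

Let $\mathbf 1_s$ be the $s$-th unit vector of $\mathbb R^n$, and let $\mathbf e=[e_s]_{s\le n}$. In $\mathcal H\oplus\mathbb R^n$, define

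$$
b_x\triangleq(k(x,\cdot),0),\qquad a_s\triangleq b_{x_s}+(0,\sqrt\lambda\,\mathbf 1_s),\qquad F\triangleq(f,\mathbf e/\sqrt\lambda).
$$

Then $\langle F,b_x\rangle=f(x)$ and $\langle F,a_s\rangle=y_s$, and $a_1,\dots,a_s$ have Gram matrix $\mathbf K_s+\lambda I$.

Let $P_s$ be the projection onto the orthogonal complement of $a_1,\dots,a_s$. By the normal equations, $P_sb_x=b_x-\sum_{j\le s}w_ja_j$ with $\mathbf w=(\mathbf K_s+\lambda I)^{-1}\mathbf k_s(x)$. Hence (1) says that

$$
\|P_sb_x\|^2=\sigma_s^2(x),\qquad\langle F,P_sb_x\rangle=f(x)-\mu_s(x).
$$

Since $(0,\mathbf 1_s)$ is orthogonal to $b_{x_s}$ and to $a_1,\dots,a_{s-1}$, it follows that

$$
\|P_{s-1}a_s\|^2=v_s,\qquad\langle F,P_{s-1}a_s\rangle=z_s .
$$

The vectors $P_0a_1,\dots,P_{n-1}a_n,P_nb_x$ are the Gram–Schmidt orthogonalization of $a_1,\dots,a_n,b_x$. Thus $\prod_sv_s=\det(\mathbf K_n+\lambda I)$, which gives the first claim. If $\sigma_n(x)=0$, then $P_nb_x=0$ and both sides of (4) vanish. Otherwise (4) is Bessel's inequality:

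$$
\sum_{s=1}^n\frac{z_s^2}{v_s}+\frac{(f(x)-\mu_n(x))^2}{\sigma_n^2(x)}\le\|F\|^2\le B^2+\sum_{s=1}^n\frac{e_s^2}\lambda .\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

**Step 1: the target task.** Apply Lemma 1 to the target data, so that $e_s=\epsilon_s$, and let

$$
L_t\triangleq\prod_{s=1}^t\sqrt{\frac\lambda{v_s}}\,\exp\Big[\frac\lambda{2\sigma^2}\Big(\frac{e_s^2}\lambda-\frac{z_s^2}{v_s}\Big)\Big].
$$

The $s$-th factor is the density of $\mathcal N(\mu_{s-1}(x_s),\sigma^2v_s/\lambda)$ at $y_s$, divided by the density of $\mathcal N(f(x_s),\sigma^2)$ at $y_s$. The latter is the true law of $y_s$ given $x_s$ and the past. Each factor therefore has conditional mean one, and $L_t$ is a martingale.

By Ville's inequality, with probability at least $1-\delta/4$ we have $L_t\le4/\delta$ for all $t$. Take logarithms and use the first claim of Lemma 1. This shows that the sum in (4), with $n=t$, is at most $2\sigma^2(\gamma_t+\log(4/\delta))/\lambda$. As $\lambda\ge1$,

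$$
|f(x)-\mu_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)\qquad\text{for all }x\text{ and }t.\tag{5}
$$

**Step 2: the meta-tasks.** Let $u\triangleq\sqrt{2\log(4M/\delta)}\ge1$. Markov's inequality, with $\mathbb Ee^{\theta\chi_n^2}=(1-2\theta)^{-n/2}$ and $1-2\theta=n/(\sqrt n+u)^2$, gives the standard tail bound

$$
\mathbb P(\chi_n>\sqrt n+u)\le(1+u/\sqrt n)^ne^{-u\sqrt n-u^2/2}\le e^{-u^2/2}=\frac\delta{4M}.
$$

So, with probability at least $1-\delta/4$, every $i$ satisfies

$$
\frac{\|\boldsymbol\epsilon_i\|}{\sigma\sqrt\lambda}\le\frac{\sqrt{N_i}+u}{\sqrt\lambda}\le2\sqrt{\frac{N_i}\lambda}+(u-1)\le\frac{N_i}\lambda+u .
$$

Now apply (4) to the data of meta-task $i$, *still with the target function $f$*, and discard the terms $-z_s^2/v_s$. Each entry of $\mathbf e$ is within $d_i$ of the corresponding entry of $\boldsymbol\epsilon_i$. By the triangle inequality and $d_i\le2B$,

$$
\sqrt{B^2+\frac{\|\mathbf e\|^2}\lambda}\le\sqrt{B^2+\frac{N_id_i^2}\lambda}+\frac{\|\boldsymbol\epsilon_i\|}{\sqrt\lambda}\le B+\frac{N_id_i}\lambda+\frac{N_i\sigma}\lambda+\sigma u\le\tau+\alpha_i .
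$$

Therefore

$$
|f(x)-\bar\mu_i(x)|\le(\tau+\alpha_i)\bar\sigma_i(x)\qquad\text{for all }x\text{ and }i.\tag{6}
$$

**Step 3: the regret.** With probability at least $1-\delta/2$, both (5) and (6) hold. Substituting them into (2) and using $\bar\sigma_i\le1$ gives, for all $x$ and $t$,

$$
-\nu_t\alpha\le\zeta_t(x)-f(x)\le\nu_t(2\tau+\alpha)+2\beta_t\sigma_{t-1}(x).
$$

Use the left inequality at $x^*$ and the right one at $x_t$. Since $\zeta_t(x^*)\le\zeta_t(x_t)$,

$$
f(x^*)-f(x_t)\le2\nu_t(\alpha+\tau)+2\beta_T\sigma_{t-1}(x_t).\tag{7}
$$

By concavity, $w\log(1+\lambda^{-1})\le\log(1+w/\lambda)$ for $w\in[0,1]$. The first claim of Lemma 1 then gives

$$
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le\frac{2\gamma_T}{\log(1+\lambda^{-1})}=\frac{C_1\gamma_T}4 .\tag{8}
$$

By Cauchy–Schwarz, $\sum_t\sigma_{t-1}(x_t)\le\frac12\sqrt{C_1T\gamma_T}$. Summing (7) over $t$ proves (3). $\blacksquare$

## B Proof of Theorem 2

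The proofs of (5) and (8) do not depend on the query rule. Call iteration $t$ *good* if (5) holds at that $t$ for all $x$. This property is determined by the past, and all iterations are good with probability at least $1-\delta/4$.

Draw $f^t$ in every iteration, independently of the coin, and let $\hat x$ be its maximizer. Write $\Delta(x)\triangleq f(x^*)-f(x)\in[0,2B]$, and let $\mathbb E_t$ denote expectation given the past. Fix a good iteration, condition on the past, and put

$$
m\triangleq\min_{x\in\mathcal D}\big[\Delta(x)+c\sigma_{t-1}(x)\big].
$$

Let $G$ be the event that $|f^t-f|\le c\sigma_{t-1}$ on all of $\mathcal D$. By (5), the Gaussian tail bound and a union bound, $G$ fails with probability at most $1/(20T)$. On $G$, every $x$ satisfies

$$
f(\hat x)+c\sigma_{t-1}(\hat x)\ge f^t(\hat x)\ge f^t(x)\ge f(x)-c\sigma_{t-1}(x),\tag{9}
$$

and hence $\Delta(\hat x)\le m+c\sigma_{t-1}(\hat x)$.

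By (5), the event $f^t(x^*)\ge f(x^*)$ has probability at least $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. It therefore occurs together with $G$ with probability at least $0.1$. In that case, the first two inequalities of (9) at $x=x^*$ give $\Delta(\hat x)\le c\sigma_{t-1}(\hat x)$, so $m\le2c\sigma_{t-1}(\hat x)$. Since $m$ is determined by the past, $m\le20c\,\mathbb E_t\sigma_{t-1}(\hat x)$. Consequently,

$$
\mathbb E_t\Delta(\hat x)\le21c\,\mathbb E_t\sigma_{t-1}(\hat x)+B/T .
$$

Let $X_t\triangleq\Delta(x_t)-21c\sigma_{t-1}(x_t)$. The coin selects $\hat x$ with probability $1-\nu_t$, and $X_t\le2B$ always. Thus $\mathbb E_tX_t\le2B\nu_t+B/T$ in every good iteration.

In every iteration, $X_t$ lies in $[-21c,2B]$, an interval of length at most $23c$. The Azuma–Hoeffding inequality gives

$$
\sum_{t=1}^T(X_t-\mathbb E_tX_t)\le23c\sqrt{\tfrac12T\log(2/\delta)}
$$

with probability at least $1-\delta/2$. Finally, $R_T=\sum_tX_t+21c\sum_t\sigma_{t-1}(x_t)$, and the last sum is at most $\frac12\sqrt{C_1T\gamma_T}$ by (8). Combining these bounds proves the theorem. $\blacksquare$

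## C More Details on the Published Constants

The following examples justify the correction in Sec. 4.1. They are not used in the proofs above. Take $\delta=1/2$, $\lambda=1+2/T$ and $\mathcal D=\{p,q\}$, with a squared exponential kernel such that $k(p,p)=k(q,q)=1$ and $k(p,q)=0.02$. Let $f(p)=-f(q)=0.7B$, so that $\|f\|_k=B$.

**The constant $C_1^{\rm pub}$ fails for small $\sigma$.** Let $T=1$ and $\nu_1=0$. The acquisition function is constant, so we may name the points so that $q$ is queried with probability at least $1/2$. On that event $R_1=1.4B$. However, $\beta_1\sqrt{C_1^{\rm pub}\gamma_1}\to0$ as $\sigma\to0$. With the printed value $8/(1+\sigma^{-2})$, the bound tends to zero under either normalization of $\gamma_1$.

**The constant $\alpha^{\rm pub}$ fails for large $\sigma$.** Let $\sigma=100$, $\nu_t=0.6$, $M=1$ and $f_1=-f$, with $50$ meta-observations at each point. Fix $T$ and let $B\to\infty$. With probability tending to one, all noise variables are at most $\sqrt B$ in absolute value. Also, $\beta_t$ and $\tau$ equal $B+o(B)$.

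By symmetry $\bar\sigma_1(p)=\bar\sigma_1(q)$, and for large $B$,

$$
\bar\mu_1(q)-\bar\mu_1(p)=\frac{49}{49+\lambda}\,1.4B+o(B)\ge1.3B .
$$

By (4), the target upper confidence bound at $p$ exceeds that at $q$ by at most $(1.4+2\sigma_{t-1}(p)+o(1))B$. Querying $p$ therefore requires

$$
0.4\big(1.4+2\sigma_{t-1}(p)+o(1)\big)\ge0.6\cdot1.3,
$$

which forces $\sigma_{t-1}(p)\ge1/4$. On a two-point domain $\gamma_T=\mathcal O(\log T)$, so by (8) this happens $\mathcal O(\log T)$ times. Hence $R_T/B\ge1.4T-\mathcal O(\log T)$.

On the other hand, $\alpha^{\rm pub}=0.014B+o(B)$. The published bound divided by $B$ is therefore at most $1.22T+\mathcal O(\sqrt{T\log T})$, for every version of $C_1$ and $\gamma_T$ mentioned above. Choosing first $T$ and then $B$ large violates it with probability arbitrarily close to one.
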